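# Universality of equilibrium sets in strongly monotone generalized Nash games with shared linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Nash equilibrium problem with shared constraints is equivalent to a quasi-variational inequality (QVI). When the pseudo-gradient is strongly monotone, exactly one equilibrium solves the associated variational inequality (VI). We determine what the whole equilibrium set can be. Consider $N\ge2$ players with polytopes as private sets, $m\ge1$ shared linear inequalities and a strongly monotone Lipschitz pseudo-gradient. Up to homeomorphism, the equilibrium sets are exactly the nonempty compact subsets of $\mathbb R^{m(N-1)}$. For quadratic costs they are exactly the nonempty finite unions of polytopes in that space. Moreover, every nonempty compact set of divisions of $m$ resources is itself the equilibrium set of a game in which all players minimize one strongly convex function. For quadratic games with rational data in binary, deciding whether the QVI and the VI have the same solutions is coNP-complete, even with two players and one shared constraint. Finally, for each sufficiently small step size, the basic projection iteration for the QVI can reproduce any Lipschitz flow on a compact invariant set. The game depends on the flow and the step size, but its monotonicity and Lipschitz constants do not.

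**Keywords:** Generalized Nash equilibrium; Quasi-variational inequality; Strong monotonicity; Universality; Computational complexity; Projection methods

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP), the choices open to a player depend on what the others do. The model goes back to Debreu (1952) and Arrow and Debreu (1954). In the form studied by Rosen (1965), all players face the same joint constraints, such as transmission capacities (Wei and Smeers, 1999) or emission limits (Krawczyk and Uryasev, 2000).

Such a game has two variational formulations. A variational inequality (VI) over the joint feasible set gives some of the equilibria (Facchinei et al., 2007). A quasi-variational inequality (QVI) gives all of them (Harker, 1991). Zhang et al. (2010) and Han et al. (2012) designed projection methods for the QVI, and their analyses combine monotonicity or co-coercivity with further assumptions. Han et al. point out that the two solution sets agree only under restrictive conditions.

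For a VI, strong monotonicity gives a unique solution and linear convergence of the projection iteration. It is natural to ask how much of this survives for the QVI, and whether one can recognize the games in which the VI loses nothing. The earlier work closest to these questions falls into four groups.

1. *Local structure and uniqueness.* Equilibria at which a shared constraint binds are typically not isolated (Facchinei et al., 2009). Dorsch et al. (2013) described their generic local structure. Nesterov and Scrimali (2011) and Dreves (2016) gave sufficient conditions for a QVI to have a unique solution.

2. *Parametrizations.* Nabetani et al. (2011) recovered all equilibria from parametrized families of VIs; see also Facchinei and Sagratella (2011). Their parametrization by divisions of the resources underlies our Lemma 3.1(c). Aussel and Sagratella (2017) gave conditions under which any solution of a QVI can be computed through a VI.

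3. *Universality without monotonicity.* Mas-Colell (1977) showed that every nonempty compact set of positive normalized prices is the equilibrium price set of an exchange economy. For finite games, universality theorems are due to Datta (2003), Balkenborg and Vermeulen (2014) and Vigeral and Viossat (2016). Andrade et al. (2021) showed that replicator dynamics can approximate arbitrary flows. None of these theorems concerns strongly monotone problems, whose equilibrium is unique when the constraints are uncoupled.

4. *Complexity.* Uniqueness of equilibrium is hard to decide in bimatrix games (Gilboa and Zemel, 1989). Finding a solution of a general QVI is PPAD-complete in suitable formulations (Bernasconi et al., 2024; Kapron and Samieefar, 2024). These results do not apply to our setting, where one equilibrium is easy to find.

In this paper we show that the QVI remains universal under strong monotonicity. Throughout, the private sets are polytopes, the shared constraints are linear, and the pseudo-gradient is strongly monotone and Lipschitz. The contributions are the following.

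1. We classify the equilibrium sets. With $N\ge2$ players and $m\ge1$ shared constraints they are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb R^{m(N-1)}$. We also classify them for quadratic costs. For scalar players who share one resource, we characterize the sets themselves.

2. For quadratic games with rational data, we prove that equality of the two solution sets is coNP-complete to decide. Hardness holds with two players, one shared constraint, and a common cost whose Hessian is arbitrarily close to the identity.

3. For each sufficiently small step size, we construct games in which the basic projection iteration reproduces a prescribed dynamical system. Their monotonicity and Lipschitz constants are absolute.

The proofs rest on one observation. Along a face of the feasible set, monotonicity constrains only the tangential component of the pseudo-gradient. The normal component may be any Lipschitz function, and it decides which points of the face are equilibria.

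Section 2 states the problem and Section 3 collects preliminary facts. Sections 4, 5 and 6 treat the equilibrium set, complexity and the projection iteration. Section 7 concludes. The proofs are in the Appendix.

## 2. The GNEP and its variational formulations

Let $N\ge2$ and $m\ge1$. Player $i$ chooses $x_i\in X_i\subset\mathbb R^{n_i}$ and has cost $\theta_i(x)$, differentiable in $x_i$. Put

$$X=\Big\{x\in\prod_iX_i:\ \sum_iA_ix_i\le b\Big\},\qquad F(x)=\big(\nabla_{x_i}\theta_i(x)\big)_{i=1}^N,$$

where $b\in\mathbb R^m$. For $x\in X$ let $K(x)=\prod_i\{y_i:(y_i,x_{-i})\in X\}$.

**Assumption A.** The sets $X_i$ are polytopes and $X\ne\emptyset$. On $\prod_iX_i$, the map $F$ is Lipschitz and strongly monotone: $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$.

We write $\mathcal G(N,m)$ for the class of these games, with no restriction on the dimensions $n_i$. A game is *quadratic* if its costs are polynomials of degree at most two.

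Under Assumption A, $F$ is co-coercive and each $\theta_i$ is convex in $x_i$. The equilibria are therefore the points $x\in X$ that solve the QVI

$$\langle F(x),y-x\rangle\ge0\qquad\text{for all }y\in K(x).\tag{2.1}$$

We denote their set by $E$. The associated VI is (2.1) with $X$ in place of $K(x)$.

**Example 2.1** (Harker, 1991). Let $X_1=X_2=[0,10]$, let the shared constraint be $x_1+x_2\le15$, and let

$$F(x)=\big(2x_1+\tfrac83x_2-34,\ \tfrac54x_1+2x_2-\tfrac{97}4\big).$$

Assumption A holds, and $E=\{(5,9)\}\cup\{(t,15-t):9\le t\le10\}$. Only the first point solves the VI.

A *resource game* has $X_i=[0,1]^m$ and shared constraints

$$s_k(x):=\sum_ix_{ik}-1\le0,\qquad k=1,\dots,m.$$

Its set of *divisions* is $\mathcal D=\{x\in X:s(x)=0\}$, a product of simplices of dimension $d=m(N-1)$. The set $K(x)$ is the product of the intervals $[0,x_{ik}-s_k(x)]$. Hence $x\in X$ is an equilibrium if and only if, for all $i$ and $k$,

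$$F_{ik}(x)\le0\ \text{ if }x_{ik}>0,\qquad F_{ik}(x)\ge0\ \text{ if }s_k(x)<0.\tag{2.2}$$

## 3. Preliminaries

We write $t_+=\max\{t,0\}$, componentwise for vectors. The first two lemmas are essentially known.

**Lemma 3.1.** *Let Assumption A hold.*

*(a) The VI has a unique solution $x^*$, called the variational equilibrium, and $x^*\in E$. An equilibrium at which every shared constraint is slack equals $x^*$.*

*(b) The set $E$ is compact. If $F$ is affine, it is a finite union of polytopes.*

*(c) The affine map $\tau$ with components $\tau_i(x)=A_ix_i+\frac1N(b-\sum_jA_jx_j)$ is injective on $E$. Its values lie in an affine space of dimension $m(N-1)$.*

**Lemma 3.2.** *A $\mu$-strongly monotone, $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to a $(\mu/2)$-strongly monotone, $(2L^2/\mu)$-Lipschitz map on $\mathbb R^n$. The extension is the pseudo-gradient of a game with $n$ scalar players.*

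The next lemma shows how a normal component selects a prescribed set of divisions. Given $x^*\in\mathcal D$, put

$$u_{ik}(x)=x_{ik}-x^*_{ik}-s_k(x)/N,\qquad\text{so that}\quad\sum_iu_{ik}=0.$$

**Lemma 3.3.** *Let $\rho:\mathcal D\to[0,\infty)$ have zero set $C$, with $x^*\in C$, and put*

$$\varphi_k=\big(\max_iu_{ik}-\rho\big)_+.\tag{3.1}$$

*At a point $x\in\mathcal D$, the numbers $F_{ik}=u_{ik}-\varphi_k$ satisfy (2.2) if and only if $x\in C$.*

**Definition 3.4.** A *circuit* with input $x\in[0,1]^n$ is a list of gates $z_g=\big(\ell_g(x,z_1,\dots,z_{g-1})\big)_+$, $g=1,\dots,G$, where each $\ell_g$ is affine. It computes the values of its gates.

Circuits can form maxima and minima, because $\max\{v,w\}=v+(w-v)_+$. In particular, every finite union of polytopes in $[0,1]^n$ is the zero set of a function computed by a circuit. Take the minimum, over the polytopes, of the largest violation of a defining inequality.

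## 4. The equilibrium set

We begin with an exact realization theorem.

**Theorem 4.1.** *Let $C\subset\mathcal D$ be nonempty and compact, and let $x^*\in C$. There is a function $\Phi$ such that the resource game with $\theta_1=\dots=\theta_N=\Phi$ has equilibrium set $C$ and variational equilibrium $x^*$. The map $\nabla\Phi$ is $\frac12$-strongly monotone, and it is Lipschitz with a constant that depends only on $N$ and $m$.*

For instance, two players who share one resource and minimize the same strongly convex function can have a Cantor set of equilibria. Quadratic costs realize the polyhedral sets if the players have additional private variables.

**Theorem 4.2.** *Let a circuit compute $\rho$, let $C=\{x\in\mathcal D:\rho(x)=0\}$, and let $x^*\in C$ be given. There is a quadratic game in $\mathcal G(N,m)$ whose equilibrium set is $\{(x,z(x)):x\in C\}$, where $z$ is continuous and piecewise affine. For rational data, the game and the map $z$ can be computed in polynomial time.*

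Together with Lemma 3.1, these theorems give our main result.

**Theorem 4.3.** *Fix $N\ge2$ and $m\ge1$.*

*(a) Up to homeomorphism, the equilibrium sets of the games in $\mathcal G(N,m)$ are exactly the nonempty compact subsets of $\mathbb R^{m(N-1)}$.*

*(b) Up to piecewise affine homeomorphism, the equilibrium sets of the quadratic games in $\mathcal G(N,m)$ are exactly the nonempty finite unions of polytopes in $\mathbb R^{m(N-1)}$.*

For one resource we can describe the sets themselves. This includes the situation of Example 2.1, where one equilibrium leaves part of the resource unused.

**Theorem 4.4.** *Let $m=1$. A set $S\subset X$ is the equilibrium set of a resource game satisfying Assumption A if and only if the following hold:*

*(i) $S$ is nonempty and compact;*

*(ii) at most one point of $S$ lies outside $\mathcal D$;*

*(iii) if $x^\circ$ is such a point, no other $x\in S$ satisfies $x\ge x^\circ$ componentwise.*

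Complicated topology is not confined to degenerate games.

**Theorem 4.5.** *Let $W$ be a compact smooth $d$-dimensional submanifold with boundary of the relative interior of $\mathcal D$. There is a resource game satisfying Assumption A, with a common $C^\infty$ cost and pseudo-gradient $F$, that has the following property. For every $\tilde F$ sufficiently close to $F$ in $C^1(X)$, the solution set of the QVI for $\tilde F$ is the disjoint union of the facet $\{x\in\mathcal D:x_{11}=0\}$ and a compact set homeomorphic to $W$.*

## 5. Computational complexity

In this section the games are quadratic and satisfy Assumption A. Their data are rational and written in binary, and the private sets are given by inequalities. By Lemma 3.1(a), the QVI and the VI have the same solutions exactly when the equilibrium is unique.

**Theorem 5.1.** *Deciding whether the QVI and the VI have the same solutions is coNP-complete. For every fixed $\kappa>0$, it remains coNP-hard when all of the following hold:*

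*(i) there are two players, with boxes as private sets;*

*(ii) there is one shared constraint, and it is slack at the variational equilibrium;*

*(iii) both players have the same cost $\Phi$, and $\|\nabla^2\Phi-I\|\le\kappa$.*

Thus, unless P = NP, no necessary and sufficient condition for equality of the two sets can be checked in polynomial time. The reduction uses numbers of polynomial bit length but exponential size. We do not claim strong hardness.

**Theorem 5.2.** *(a) For one shared constraint, with $N$ part of the input, deciding whether two given equilibria lie in the same connected component of $E$ is PSPACE-complete.*

*(b) For six players and one shared constraint, no algorithm decides whether $E$ is simply connected.*

## 6. The projection iteration

For a step size $\beta>0$, let

$$T(x)=P_{K(x)}[x-\beta F(x)],$$

where $P$ is the Euclidean projection. A point of $X$ is an equilibrium exactly when $T(x)=x$. The map $T$ has the form of the prediction step in two-step methods.

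If $K(x)$ is replaced by $X$, the iteration converges linearly whenever $F$ is $\mu$-strongly monotone and $L$-Lipschitz and $\beta<2\mu/L^2$. With the moving set, the situation is very different.

**Theorem 6.1.** *There are absolute constants $\mu,L,\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, let $Z\subset\mathbb R^r$ be nonempty and compact, and let $f:Z\to Z$ be such that $f-\mathrm{id}$ is $\beta$-Lipschitz. Then there are a game in $\mathcal G(2r+4,r+2)$ with scalar players and a $\mu$-strongly monotone, $L$-Lipschitz pseudo-gradient, an integer $\nu\ge1$, and an injective affine map $\iota$ with $\iota(Z)\subset X$, such that*

$$T^\nu(\iota(z))=\iota(f(z))\qquad\text{for all }z\in Z.$$

*All iterates starting in $\iota(Z)$ are feasible. None is an equilibrium, and none of these sequences converges.*

**Remark 6.2.** Let $Z$ be a compact invariant set of a Lipschitz vector field, and rescale time so that the Lipschitz constant is at most $\frac12$. By Gronwall's inequality, the time-$\beta$ map $f$ satisfies $\operatorname{Lip}(f-\mathrm{id})\le e^{\beta/2}-1\le\beta$ for $\beta\le1$. So the projection iteration can reproduce any such flow, chaotic or not, with an arbitrarily small step.

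## 7. Concluding remarks

For games with private polytopes and shared linear constraints, strong monotonicity places just one topological restriction on the nonempty compact set of equilibria: it embeds in $\mathbb R^{m(N-1)}$. Strong monotonicity also does not make uniqueness tractable, unless P = NP, and no step size depending only on $\mu$ and $L$ makes the basic projection iteration always converge.

Theorem 6.1 does not cover methods with a correction step, such as that of Han et al. (2012). We leave open whether they admit the same simulation. We also leave open the exact analogue of Theorem 4.4 for several resources.

## Appendix

Throughout, $\Delta$ denotes the difference between the values of a quantity at two points.

### Proof of Lemma 3.1

(a) Existence and uniqueness are standard (Facchinei and Pang, 2003, Theorem 2.3.3). If $y\in K(x^*)$, each point $(y_i,x^*_{-i})$ lies in $X$. Adding the corresponding VI inequalities gives (2.1). If all shared constraints are slack at $x\in E$ and $y\in X$, then $x+t(y-x)\in K(x)$ for small $t>0$. So $x$ solves the VI.

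(b) List all the inequalities of $X$, private and shared, and let $a_{j,i}$ be the $i$th block of the $j$th normal vector. For a set $J$ of indices, let $E_J$ consist of the points $x\in X$ at which the inequalities in $J$ are active and

$$-F_i(x)\in\operatorname{cone}\{a_{j,i}:j\in J\}\qquad\text{for every }i.$$

The optimality conditions for linear constraints give $E=\bigcup_JE_J$. Each $E_J$ is compact, and it is a polytope when $F$ is affine.

(c) We have $\sum_i\tau_i(x)=b$, which gives the dimension. Suppose that $x,y\in E$ and $\tau(x)=\tau(y)$. Then

$$A_iy_i\le\tau_i(y)=\tau_i(x)\le b-\sum_{j\ne i}A_jx_j.$$

Hence $y\in K(x)$, and likewise $x\in K(y)$. Adding the two inequalities (2.1) gives $\langle F(x)-F(y),x-y\rangle\le0$, so $x=y$. ∎

### Proof of Lemma 3.2

Put $\gamma=\mu/L^2$. The map $I-\gamma F$ is Lipschitz with constant $\lambda=(1-\mu^2/L^2)^{1/2}$. By the theorem of Kirszbraun (1934), it extends to a $\lambda$-Lipschitz map $Q$ on $\mathbb R^n$. The map $(I-Q)/\gamma$ extends $F$. It is $(2/\gamma)$-Lipschitz and strongly monotone with modulus $(1-\lambda)/\gamma\ge\mu/2$. For the costs, take $\theta_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$. ∎

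### Proof of Lemma 3.3

Since $\sum_iu_{ik}=0$, we have $\max_iu_{ik}\ge0$. If $x\in C$, then $\varphi_k=\max_iu_{ik}$, so every $F_{ik}\le0$ and (2.2) holds.

If $x\notin C$, then $x\ne x^*$, so $\max_iu_{ik}>0$ for some $k$. Since $\rho(x)>0$, we have $\varphi_k<\max_iu_{ik}$. A maximizing index $i$ then has $F_{ik}>0$ and $x_{ik}>x^*_{ik}\ge0$, which violates (2.2). ∎

### Proof of Theorem 4.1

Let $U$ be the $d$-dimensional space $\{u:\sum_iu_{ik}=0\text{ for all }k\}$. The pair $(u,s)\in U\times\mathbb R^m$ is an affine coordinate system, and

$$\|\Delta x\|^2=\|\Delta u\|^2+\|\Delta s\|^2/N.$$

Define $\varphi_k$ on $U$ by (3.1), with $\rho=\operatorname{dist}(x^*+u,C)$. It is nonnegative and $2$-Lipschitz.

*Step 1: prescribing a normal derivative.* We smooth at a scale proportional to the distance from the face, in the spirit of Whitney (1934). Let $\xi$ be a standard Gaussian vector in $U$, let $R=8m\sqrt d$, and put

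$$\Psi_k(u,t)=t\,\mathbb E\,\varphi_k(u+Rt\xi).$$

For $t\ne0$, Gaussian integration by parts gives

$$\nabla_u\Psi_k=R^{-1}\,\mathbb E\big[\varphi_k(u+Rt\xi)\,\xi\big],\qquad\partial_t\Psi_k=\mathbb E\big[\varphi_k(u+Rt\xi)\,(1-d+\|\xi\|^2)\big].$$

The right-hand sides are continuous on $U\times\mathbb R$. So $\Psi_k$ is $C^1$ and the formulas hold everywhere. In particular,

$$\nabla_u\Psi_k(u,0)=0,\qquad\partial_t\Psi_k(u,0)=\varphi_k(u).\tag{A.1}$$

Since $\mathbb E\|\xi\|\le\sqrt d$, the formulas also give a constant $B=B(N,m)$ such that

$$\|\Delta\nabla_u\Psi_k\|\le\frac{\|\Delta u\|}{4m}+B|\Delta t|,\qquad|\Delta\partial_t\Psi_k|\le B(\|\Delta u\|+|\Delta t|).\tag{A.2}$$

*Step 2: the cost.* Put $\Lambda=1+B+4B^2m$ and

$$\Phi=\tfrac12\|u\|^2+\tfrac\Lambda2\|s\|^2-\sum_k\Psi_k(u,s_k).$$

By (A.2), $F=\nabla\Phi$ is Lipschitz with a constant depending only on $N$ and $m$. Moreover,

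$$\langle\Delta F,\Delta x\rangle\ge\tfrac34\|\Delta u\|^2-2B\sqrt m\,\|\Delta u\|\|\Delta s\|+(\Lambda-B)\|\Delta s\|^2\ge\tfrac12\|\Delta u\|^2+\|\Delta s\|^2.$$

The last expression is at least $\frac12\|\Delta x\|^2$.

*Step 3: the equilibria.* By the chain rule, $F_{ik}=(\nabla_u\Phi)_{ik}+\partial\Phi/\partial s_k$, with $\nabla_u\Phi\in U$. If $s_k<0$, then (A.1) and (A.2) give

$$\frac1N\sum_iF_{ik}=\Lambda s_k-\partial_t\Psi_k(u,s_k)\le(\Lambda-B)s_k-\varphi_k(u)<0.$$

By (2.2), every equilibrium therefore lies in $\mathcal D$. There (A.1) gives $F_{ik}=u_{ik}-\varphi_k$, so $E=C$ by Lemma 3.3. Finally, $F(x^*)=0$, so $x^*$ solves the VI. ∎

### Proof of Theorem 4.2

Encoding a circuit by squared residuals with geometrically decreasing weights is a known device; see Fearnley et al. (2024).

*Step 1: the game.* Extend the circuit so that distinct gates $o(1),\dots,o(m)$ compute the functions $\varphi_k$ of (3.1). Assign all these gates, old and new, to player 1.

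For each of these gates and each variable $x_{1k}$, add a gate that copies its value, and assign the copy to player 2. Let player 1's gates read the copies instead of the originals. Now no gate reads a variable that belongs to its owner.

Let $G$ be the total number of gates, numbered in order of evaluation. Let the integer $a\ge1$ bound the sum of the absolute values of the coefficients of each $\ell_g$, including the constant term. All gate values are at most $a^G$.

Treat $z_g\in[0,a^G]$ as a private variable of its owner. Keep the variables $x_i\in[0,1]^m$ and the shared constraints $s\le0$. With $\varepsilon=1/(4aG)$ and $\Lambda=1+4\varepsilon^{-2G}$, define

$$\theta_i=\tfrac12\|u\|^2+\tfrac\Lambda2\|s\|^2-\sum_ks_kz_{o(k)}+\tfrac12\sum_{g\text{ owned by }i}\varepsilon^{2g}(z_g-\ell_g)^2.$$

The components of the pseudo-gradient are

$$F_{ik}=u_{ik}+\Lambda s_k-z_{o(k)},\qquad F_g=\varepsilon^{2g}(z_g-\ell_g)-\sum_{k:\,o(k)=g}s_k.$$

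*Step 2: strong monotonicity.* Put $\zeta_g=\varepsilon^g\Delta z_g$. Since $\ell_g$ reads only $x$ and earlier gates,

$$\varepsilon^g|\Delta\ell_g|\le\varepsilon a\,\|(\Delta x,\zeta)\|.$$

Consequently,

$$\begin{aligned}\langle\Delta F,(\Delta x,\Delta z)\rangle&\ge\|\Delta u\|^2+\Lambda\|\Delta s\|^2+\|\zeta\|^2-2\varepsilon^{-G}\|\Delta s\|\|\zeta\|-\tfrac14\|(\Delta x,\zeta)\|^2\\&\ge\tfrac34\|\Delta x\|^2+\tfrac12\|\zeta\|^2.\end{aligned}$$

*Step 3: the equilibria.* If $s_k<0$, then $\frac1N\sum_iF_{ik}=\Lambda s_k-z_{o(k)}<0$. Hence $s=0$ at every equilibrium.

When $s=0$, the condition on $z_g$ says that $z_g$ is the projection of $\ell_g$ onto $[0,a^G]$. By induction on $g$, these conditions hold exactly when $z$ is the vector $z(x)$ of gate values. Then $F_{ik}=u_{ik}-\varphi_k$, and Lemma 3.3 identifies the equilibria.

For rational data, all the numbers used have polynomial bit length. ∎

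### Proof of Theorem 4.3

By Lemma 3.1, $E$ is nonempty and compact, and $\tau$ is a continuous injection of $E$ into a space of dimension $m(N-1)$. So $\tau$ is an embedding. In the quadratic case it maps a finite union of polytopes affinely onto another.

Conversely, every compact subset of $\mathbb R^{m(N-1)}$ has an affine copy in $\mathcal D$. Apply Theorem 4.1 for (a) and Theorem 4.2 for (b). ∎

### Proof of Theorem 4.4

*Necessity.* Lemma 3.1 gives (i) and (ii), and shows that $x^\circ$ solves the VI. If $x\in E$ and $x\ge x^\circ$, then $x^\circ\in K(x)$. Hence $\langle F(x),x^\circ-x\rangle\ge0$ and $\langle F(x^\circ),x-x^\circ\rangle\ge0$. Strong monotonicity forces $x=x^\circ$.

*Sufficiency.* If $S\subset\mathcal D$, use Theorem 4.1. Otherwise write $S=C\cup\{x^\circ\}$, where $C\subset\mathcal D$ is compact.

For $x\in\mathcal D$ put $\delta=x-x^\circ$. Then $0<\sum_i\delta_i\le1$ and $0<\max_i\delta_i\le1$. By (iii) and compactness, there is $\eta\in(0,1]$ such that $\min_i\delta_i\le-\eta$ on $C$.

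Let $\varepsilon=\eta^2/8$ and $\psi(t)=\min\{t,\varepsilon t\}$. Put $F(x^\circ)=0$, and on $\mathcal D$ put

$$F_i(x)=\psi(\delta_i)-\varphi(x),\qquad\varphi(x)=\varepsilon\Big(\max_i\delta_i-\frac2\eta\operatorname{dist}(x,C)\Big)_+.$$

If $C$ is empty, take $\varphi=0$. This map is Lipschitz on $\mathcal D\cup\{x^\circ\}$.

For two points of $\mathcal D$, the term $\varphi$ cancels from $\langle\Delta F,\Delta x\rangle$, which is therefore at least $\varepsilon\|\Delta x\|^2$. To compare $x\in\mathcal D$ with $x^\circ$, consider two cases.

- If $\min_i\delta_i>-\eta/2$, then $\varphi(x)=0$, and $\langle F(x),\delta\rangle\ge\varepsilon\|\delta\|^2$.
- Otherwise, $\langle F(x),\delta\rangle\ge\eta^2/4-\varepsilon=\varepsilon\ge\varepsilon\|\delta\|^2/N$.

So $F$ is strongly monotone, and we extend it by Lemma 3.2. By Lemma 3.1(a), $x^\circ$ is the only equilibrium outside $\mathcal D$.

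On $C$ all $F_i\le0$. At a point of $\mathcal D\setminus C$, an index maximizing $\delta_i$ has $F_i>0$ and $x_i>0$. By (2.2), $E=S$. ∎

### Proof of Theorem 4.5

Choose a smooth function $\rho$ on $\mathbb R^{Nm}$ whose restriction to the affine hull of $\mathcal D$ has $0$ as a regular value and has sublevel set $\{\rho\le0\}=W$. Put

$$\Phi=\tfrac12\sum_{(i,k)\ne(1,1)}(x_{ik}-2)^2+\tfrac12s_1^2+\varepsilon s_1\rho(x).$$

The quadratic part is strongly convex, so Assumption A holds for small $\varepsilon>0$. For small $\varepsilon$ we also have $F_{ik}\le-\frac12$ on $X$ whenever $(i,k)\ne(1,1)$. On $\mathcal D$ we have $F_{11}=\varepsilon\rho$.

The components with $(i,k)\ne(1,1)$ remain negative for $\tilde F$ close to $F$. By (2.2), the solution set for $\tilde F$ is

$$\{x\in\mathcal D:\ x_{11}=0\ \text{ or }\ \tilde F_{11}(x)\le0\}.$$

Take a collar $\partial W\times[-t_0,t_0]$ in the relative interior of $\mathcal D$, with second coordinate $\rho$. For $\tilde F$ close to $F$, the function $\tilde F_{11}$ has the sign of $\rho$ outside the open collar. It is also strictly increasing along each fiber of the collar. Its zero set in $\mathcal D$ is therefore a continuous graph over $\partial W$. Its sublevel set is homeomorphic to $W$ and misses the facet. ∎

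### Proof of Theorem 5.1

*Membership.* The two solution sets differ exactly when there are sets $J,J'$ and a coordinate in which some point of $E_J$ is smaller than some point of $E_{J'}$. Given $J$, $J'$ and the coordinate, this is checked by linear programming.

*Step 1: a circuit with one input.* Take a 3-CNF formula in $r$ variables. We may assume that the assignment $(1,0,\dots,0)$ does not satisfy it, since this can be checked in advance. We use an iterated tent map, a familiar tool for such circuits (Telgarsky, 2016). For $q\in[0,1]$ put

$$y_1=q,\qquad y_{j+1}=\big(3y_j-6(y_j-\tfrac12)_+\big)_+.$$

Give the $j$th variable the value $(6y_j-3)_+$, and give its negation the value $(3-6y_j)_+$. For a clause $c$, let $v_c$ be the sum of the values of its literals. Put

$$V(q)=\Big(1-\sum_c(1-v_c)_+\Big)_+.$$

If $V(q)>0$, every clause has a literal of positive value. The assignment that makes variable $j$ true exactly when $y_j>\frac12$ then satisfies the formula. In particular, $V(1)=0$.

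The tent map sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$, so every sequence of these two intervals is followed by some orbit. Hence $V(\hat q)=1$ for some $\hat q\in[0,1]$ if the formula is satisfiable. Otherwise $V\equiv0$.

*Step 2: the game.* Append a last gate with $\ell_G$ equal to three times the gate computing $V$. Choose $a\ge3$ to bound the coefficients as in the proof of Theorem 4.2.

Player 1 chooses $q\in[0,1]$, and player 2 chooses $z\in[0,a^G]^G$. The shared constraint is $q+z_G\le2$. The common cost is

$$\Phi=\tfrac12(q-2)^2+\tfrac12\sum_g\varepsilon^{2g}(z_g-\ell_g)^2.$$

In the variables $w=(q,\varepsilon z_1,\dots,\varepsilon^Gz_G)$ we have $\Phi=\frac12\|(I-M)w-w^0\|^2$, with a fixed vector $w^0$ and $\|M\|\le\varepsilon a\sqrt G$. This rescaling preserves equilibria and gives (iii) for small $\varepsilon$.

On the box, $|z_g-\ell_g|\le2a^{G+1}$. Therefore

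$$\partial_q\Phi=q-2-e_0,\qquad\partial_{z_g}\Phi=\varepsilon^{2g}(z_g-\ell_g-e_g),$$

where $e_G=0$ and $|e_g|\le\eta:=2Ga^{G+2}\varepsilon^2$ for all $g$. Choose $\varepsilon$, of polynomial bit length, so that (iii) holds and $Ga^G\eta\le\frac12$. Then $\partial_q\Phi<0$ throughout the box.

Suppose that each $z_g$ with $g<G$ is optimal given the other variables. Then $z_g$ is the projection of $\ell_g+e_g$ onto $[0,a^G]$. By induction, it differs from its circuit value by at most $ga^g\eta$. Hence

$$|\ell_G-3V(q)|\le\tfrac12.\tag{A.3}$$

*Step 3: the equilibria.* The minimizer of $\Phi$ over the box has $q=1$. By (A.3) it has $z_G\le\frac12$. It is therefore the variational equilibrium, and (ii) holds.

If the formula is unsatisfiable, (A.3) gives $z_G\le\frac12$ at every equilibrium. The shared constraint is then slack, so the equilibrium is unique by Lemma 3.1(a).

If the formula is satisfiable, let $z$ be player 2's best response to $\hat q$. By (A.3), $\ell_G\ge\frac52$, so $z_G=2-\hat q$. Player 1's feasible set is now $[0,\hat q]$, on which $\Phi$ decreases. Thus $(\hat q,z)$ is a second equilibrium. ∎

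### Proof of Theorem 5.2

(a) Two equilibria lie in the same component exactly when they are joined by a chain of polytopes $E_J$ in which consecutive members intersect. Such a chain can be guessed one member at a time and checked by linear programming. By Savitch's theorem, the problem is in PSPACE.

For hardness we use the following result of Gopalan et al. (2009). It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by single-variable flips through satisfying assignments.

Delete tautological clauses, and give the literals of variable $j$ the values $q_j$ and $1-q_j$. Let

$$C=\{q\in[0,1]^r:\text{ each clause has a literal of value }1\}.$$

This set is a union of faces of the cube. Its vertices are the satisfying assignments, and its edges are exactly the flips between them. So its components correspond to the components of the flip graph.

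Take $N=r+1$ and $m=1$, and identify $q_j$ with $rx_j$. Then $C$ is the zero set in $\mathcal D$ of

$$\sum_j(q_j-1)_++\sum_c\min_{\lambda\in c}|1-\lambda(q)|,$$

where $\lambda(q)$ is the value of the literal $\lambda$. This function has a circuit of polynomial size. Apply Theorem 4.2, taking one of the given assignments as $x^*$.

(b) No algorithm decides whether a finitely presented group is trivial (Adian, 1955; Rabin, 1958). From a presentation one can construct a finite connected two-dimensional simplicial complex with that fundamental group. Placing its vertices at distinct rational points of the moment curve embeds it in $\mathbb R^5$. Theorem 4.2, with $N=6$ and $m=1$, then constructs a game whose equilibrium set is homeomorphic to the complex. ∎

### Proof of Theorem 6.1

The players form $r+2$ pairs. Each pair chooses $p,q\in[-2,2]$ subject to $p+q\le0$. We prescribe $F$ on an invariant set and then extend it.

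*Step 1: moving one pair.* Given numbers $c_j\in[-1,1]$ and $H_j\in\mathbb R$, put $a_j=|c_{j+1}-c_j|/\beta$. Define states and operator values by

$$x_j=\big(\min\{c_{j-1},c_j\},\,-\max\{c_{j-1},c_j\}\big),\qquad F_j=\big(a_j-(-H_j)_+,\ a_j-(H_j)_+\big).\tag{A.4}$$

Each $x_j$ is feasible. We claim that $T$ sends $x_j$ to $x_{j+1}$ in each of three cases:

- $c_{j-1}=c_j=c_{j+1}$;
- $c_{j-1}\ge c_j\ge c_{j+1}$ and $H_j\ge a_{j-1}+a_j$;
- $c_{j-1}\le c_j\le c_{j+1}$ and $-H_j\ge a_{j-1}+a_j$.

In the first case the constraint binds and $F_j\le0$, so neither player moves. In the second, $x_j=(c_j,-c_{j-1})$. The first player moves down by $\beta a_j$ to $c_{j+1}$. The second attempts to move up by at least $\beta a_{j-1}$ and is stopped at $-c_j$. The third case is symmetric.

For several pairs, use (A.4) componentwise.

*Step 2: a monotonicity estimate.* We have $x_j=(c_j,-c_j)-e_j$, where

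$$e_j=\big((c_j-c_{j-1})_+,\ (c_{j-1}-c_j)_+\big).$$

The two components of $F_j$ differ by $H_j$. Hence, for any two states,

$$\langle\Delta F,\Delta x\rangle=\langle\Delta H,\Delta c\rangle-\langle\Delta F,\Delta e\rangle.$$

Suppose that, with absolute constants $C_1$ and $\varepsilon>0$,

$$\begin{gathered}\|\Delta(c_{j+1}-c_j)\|+\|\Delta(c_j-c_{j-1})\|\le C_1\beta\|\Delta c\|,\\\|\Delta H\|\le C_1\|\Delta c\|,\qquad\langle\Delta H,\Delta c\rangle\ge\varepsilon\|\Delta c\|^2.\end{gathered}\tag{A.5}$$

Then $\|\Delta e\|\le C_1\beta\|\Delta c\|$ and $\|\Delta F\|\le C_2\|\Delta c\|$, with $C_2$ absolute. For $\beta$ below an absolute bound, it follows that

$$\|\Delta c\|\le\|\Delta x\|\le2\|\Delta c\|,\qquad\|\Delta F\|\le C_2\|\Delta x\|,\qquad\langle\Delta F,\Delta x\rangle\ge\tfrac\varepsilon8\|\Delta x\|^2.\tag{A.6}$$

*Step 3: two pairs form a clock.* Fix a smooth, odd, nondecreasing function $g$ with $g'>0$ on $(-0.9,0.9)$ and $g=1$ on $[0.9,\infty)$. Put

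$$\gamma(t)=(g(\cos t),g(\sin t)),\qquad\varepsilon=g(0.4)/2,\qquad H(t)=(\gamma_2+\varepsilon\gamma_1,\ -\gamma_1+\varepsilon\gamma_2).$$

At every $t$, one of $|\cos t|$ and $|\sin t|$ is at most $1/\sqrt2$. It follows that $\gamma$ is a regular simple closed curve. Distance on the circle is therefore at most a constant times the distance between the images under $\gamma$.

Let $\nu=\lceil4\pi\operatorname{Lip}(g)/(\varepsilon\beta)\rceil$ and $h=2\pi/\nu$. Take $c_j=\gamma(jh)$ and $H_j=H(jh)$. Every component of $a_j$ is at most $\varepsilon/2$. For small $\beta$ we have $h\le0.01$.

If $\gamma_1$ is not constant on $[(j-1)h,(j+1)h]$, then $|\sin t|\ge0.4$ throughout that interval. If $\sin t>0$ there, $\gamma_1$ is nonincreasing and $H_1\ge\varepsilon$. If $\sin t<0$, both signs are reversed. The same argument applies to $\gamma_2$, with $-\cos t$ in place of $\sin t$. So Step 1 applies at every $j$.

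Condition (A.5) holds between any two clock states. Indeed, $\langle\Delta H,\Delta c\rangle=\varepsilon\|\Delta c\|^2$, and $t\mapsto\gamma(t+h)-\gamma(t)$ has Lipschitz constant $O(\beta)$. In particular, the $\nu$ clock states are distinct.

*Step 4: the remaining pairs carry the data.* Let $B=\max_Z\|f(z)-z\|_\infty$. For $z\in Z$ define

$$c_{-1}=c_0=z,\qquad c_1=c_2=f(z)-B\mathbf 1,\qquad c_3=\dots=c_\nu=f(z).$$

Put $H_j=c_j+R\mathbf 1$ for $j=0,1$, and $H_j=c_j-R\mathbf 1$ for $j\ge2$. Choose $R$ so large that one of the three cases of Step 1 holds in every coordinate, for all $z\in Z$ and $0\le j<\nu$.

Fix $j$ and compare two points of $Z$. Then $\Delta H=\Delta c$ and $\|\Delta c\|\ge(1-\beta)\|\Delta z\|$. Each increment $c_{j+1}-c_j$ is a $\beta$-Lipschitz function of $z$. So (A.5) holds, with absolute constants.

Multiply all the data quantities $c_j$ and $H_j$ by a small $\sigma>0$. This preserves (A.5) and the three cases, and it places the $c_j$ in $[-1,1]^r$.

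*Step 5: assembly.* For $0\le j<\nu$ and $z\in Z$, combine the $j$th clock state with the $j$th data state of $z$. Prescribe $F$ at this point by (A.4).

Two points with the same $j$ satisfy (A.6). For different $j$, the clock parts satisfy (A.6) and are a fixed positive distance apart, while the data parts of $x$ and $F$ are $O(\sigma)$. For sufficiently small $\sigma$, the prescribed map is therefore well defined, $(\varepsilon/16)$-strongly monotone and $2C_2$-Lipschitz. Lemma 3.2 extends it to a pseudo-gradient with absolute constants $\mu$ and $L$.

Let $\iota(z)$ consist of the initial clock state and the data state $(\sigma z,-\sigma z)$. By Step 1, $T^\nu(\iota(z))=\iota(f(z))$, and all intermediate points are feasible. The clock cycles through $\nu>1$ distinct states. So no iterate is fixed by $T$, and the iterates do not converge. ∎
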